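\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath, amssymb, amsthm, cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Contractive Koopman Learning in Weighted Function Spaces and the Minimax Exponent for Lyapunov and Zubov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned Koopman operator yields a Lyapunov function through an operator Lyapunov equation. Existing error bounds for this construction assume that the learned operator is stable, and they leave the best possible accuracy open. We construct a finite-rank linear estimator that is provably contractive on a weighted function space, although it is never given the weight. For dynamics on $\R^n$, $n\geq 2$, with Sobolev smoothness $s$, the Lyapunov function obtained from $m$ random snapshots has mean error at most $m^{-\kappa/n+o(1)}$, where $\kappa=s-(n-1-\chi_1/\chi_2)/2$ and $\chi_1\leq\chi_2$ are the two slowest decay rates at the equilibrium. No estimator has a better exponent, even on an arbitrarily small neighborhood of a given system. We determine the optimal exponent in every $\cL^p$ norm, and we show that it also holds for the infinite-horizon Zubov function of a locally stable system.
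\end{abstract}

\section{\textsc{Introduction}}
The Koopman operator describes a nonlinear system by its linear action on functions of the state \cite{mauroy}, and it can be learned from snapshot pairs by regression \cite{kostic}. Its use in stability analysis is demanding, because Lyapunov functions, and the Zubov functions that describe a domain of attraction (DoA) \cite{meng}, involve all powers of the operator.

Tang \cite{tang24} observed that the Koopman operator $A$ is a contraction in a weighted supremum norm whenever the weight decays along orbits. With such a weight given, he learned an operator $\hat A$ on a weighted reproducing kernel Hilbert space (RKHS). \emph{Assuming} $\|\hat A\|<1$, he stated that the resulting Lyapunov function $\hat v$ satisfies
\begin{equation}\label{eq:old}
\mathbb{E}_{x\sim\mathcal P}|\hat v(x)-v(x)|\leq C\rho(\hat A)^{1/2},
\end{equation}
where the one-step risk $\rho$ exceeds its empirical value on $m$ snapshots by $O(\sqrt{\log m/m})$ \cite[Theorems 1 and 2]{tang24}. This guarantee never decays faster than $m^{-1/4}$. It also needs a condition on the sampling distribution $\mathcal P$ (Example \ref{ex:cover}). The companion Zubov bound concerns a finite-horizon surrogate.

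Other work exploits Sobolev smoothness $s$ in dimension $n$. K\"ohne et al. \cite{kohne} bounded the one-step error of kernel interpolation by $O(h^{s-n/2})$, where $h$ is the fill distance of the sample. Bold et al. \cite{bold} transferred stability to nonlinear surrogates built from such estimators. Closest to our problem, Tang and Ye \cite{tangye} state a Lyapunov error bound in which the operator contributes the same order $h^{s-n/2}$. They use a smooth conjugacy to the linearization and still assume that $\hat A$ has spectral radius below one. For the Zubov function with a sufficiently large cost, Tang \cite{tang26} gives an error bound proportional to $|x|$ that decreases with $h$. Kernel constructions of Lyapunov functions also appear in \cite{giesl16, giesl26}. We know of no matching lower bound for these problems.

This paper first removes the need for a known weight and for an assumption on the learned operator (Theorem \ref{th:contract}). It then finds the optimal exponent of the error (Theorems \ref{th:upper} and \ref{th:lower}). For the loss in \eqref{eq:old} and $n\geq2$, the minimax error is
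\begin{equation}\label{eq:headline}
m^{-\kappa_1/n+o(1)},\qquad \kappa_1=s-\frac n2+\frac12\Big(1+\frac{\chi_1}{\chi_2}\Big),
\end{equation}
where $e^{-\chi_1}\geq e^{-\chi_2}$ are the two largest eigenvalue moduli of the linearization. This gains between one half and one full power of $h$ over $h^{s-n/2}$. For $n\geq3$ it is strictly slower than the rate $m^{-s/n}$ at which the map itself can be recovered in $\cL^1$ \cite{ks}. The reason is that orbits crowd into regions that contain few samples. Theorem \ref{th:zubov} gives the same exponent for Zubov functions. The rates require smooth, nonsingular dynamics and a sampling density. Our estimator differs from the reduced rank regression in \cite{tang24}.

Several of our tools are classical. Nonnegative averaging preserves contraction, as in fitted dynamic programming \cite{gordon}, but has low order. Local polynomial reproduction has high order; we use its norming-set proof \cite[Ch.~3]{wendland} and $\ell^1$-minimal coefficients \cite{davydov}. Our estimator combines the two and adds a radial rescaling near the equilibrium. The analysis uses invariant cones \cite[\S6.2]{katok}, the covering count behind the Kaplan--Yorke dimension \cite{kaplan}, and bump functions hidden between sample points \cite{kns}.

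\emph{Notations:} $|\cdot|$ is the Euclidean norm, $B(x,r)$ a closed ball, $\vol$ the Lebesgue measure, and $f^t$ the $t$-th iterate of $f$. We write $\cH^s$ for the Sobolev space $W^{s,2}(\R^n)$, scalar or vector-valued, and $\pi$ for a polynomial of degree less than $s$. Positive constants $c,C$ may change between occurrences. They do not depend on the sample, on the parameter $K$ below, or on time indices.

\section{\textsc{Preliminaries}}
We study $x[t+1]=f(x[t])$ on $\Omega\subset\R^n$, with Koopman operator $Ag=g\circ f$. The data are $(x_i,y_i=f(x_i))$, $1\leq i\leq m$.

\begin{assumption}\label{as:domain}
The set $\Omega$ is compact and has $0$ in its interior. For some $c_\Omega>0$, each set $\Omega\cap B(x,r)$ with $x\in\Omega$, $0<r\leq1$, contains a ball of radius $c_\Omega r$. The map $f:\Omega\to\Omega$ is continuous and $f(0)=0$.
\end{assumption}
\begin{assumption}\label{as:sample}
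The $x_i$ are independent with law $\mathcal P$, whose density on $\Omega$ lies between two positive constants.
\end{assumption}
Both assumptions stand throughout. The fill distance $h=\max_{x\in\Omega}\min_i|x-x_i|$ satisfies
\begin{equation}\label{eq:fill}
h\leq C\big(m^{-1}\log(m/\delta)\big)^{1/n}
\end{equation}
with probability at least $1-\delta$, for $m\geq2$. Indeed, a union bound over a maximal $r$-separated subset of $\Omega$ gives $\mathbb P[h>2r]\leq Cr^{-n}e^{-cmr^n}$ for $r\leq1$.

\subsection{Sobolev RKHS and Kernel-Quadratic Forms}
Fix an integer $s>n/2+1$. We use the Sobolev embedding theorem and the Bramble--Hilbert lemma in the following form \cite{adams, brenner}.
\begin{fact}\label{fact}
Let $\|\varphi\|_{\cH^s}\leq1$. Then $\varphi$ and $D\varphi$ are bounded and H\"older continuous, with uniform constants. For $2\leq l\leq s$, the norm of $D^l\varphi$ in $\cL^{2(s-1)/(l-1)}(\R^n)$ is at most $C$. On any ball $B$ of radius $r$,
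$$\inf_\pi\sup_B|\varphi-\pi|\leq Cr^{s-n/2}\|D^s\varphi\|_{\cL^2(B)}.$$
\end{fact}

The space $\cH=\{g\in\cH^s:g(0)=0\}$ is an RKHS whose kernel $k$ satisfies $k(x,x)\leq C|x|^2$. Fix a positive trace-class operator $Q=\sum_\nu g_\nu\otimes g_\nu$ on $\cH$, so that $\sum_\nu\|g_\nu\|_\cH^2<\infty$. The cost and the Lyapunov function are
\begin{align*}
q(x)&=\langle k(x,\cdot),Qk(x,\cdot)\rangle=\sum_\nu g_\nu(x)^2,\\
v&=\sum_{t\geq0}q\circ f^t=\sum_{t\geq0}\sum_\nu(A^tg_\nu)^2.
\end{align*}
We call $q$ \emph{definite} if $q(x)\geq c|x|^2$ on $\Omega$. An example is $q(x)=|x|^2$, obtained by cutting off the coordinate functions outside $\Omega$. Following \cite{tang24}, an estimator $\hat A$ gives
\begin{equation}\label{eq:vhat}
\hat v=\sum_{t\geq0}\sum_\nu(\hat A^tg_\nu)^2,
\end{equation}
the series form of the operator Lyapunov equation. Wherever both functions are finite,
\begin{equation}\label{eq:squares}
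|\hat v-v|\leq\sum_{t,\nu}\big(|\hat A^tg_\nu|+|A^tg_\nu|\big)\,|\hat A^tg_\nu-A^tg_\nu|.
\end{equation}

\subsection{The Role of the Sampling Distribution}
The one-step risk measures errors at the initial state, whereas $v$ depends on the entire orbit. Hence \eqref{eq:old} cannot hold for arbitrary $\mathcal P$.
\begin{example}\label{ex:cover}
In the setting of \cite{tang24}, take $f(x)=x/2$ on $[-1,1]$, the kernel $k_w(x,y)=|x||y|e^{-(x-y)^2}$, $Q=I$, and $\mathcal P$ concentrated at $1$. Let $\hat A^*g=g(1)k_w(1/2,\cdot)$. Then $\|\hat A\|=1/2$, and the risk $\mathbb E\|\hat A^*k_w(x,\cdot)-k_w(f(x),\cdot)\|^2$ is zero. However, $v(1)=4/3$, while
$$\hat v(1)=\sum_{t\geq0}\|(\hat A^*)^tk_w(1,\cdot)\|^2=1+\frac1{4-e^{-1/2}}.$$
\end{example}

\section{\textsc{Contractive Learning in Weighted Function Spaces}}
\subsection{Construction of the Estimator}
Choose $K\geq2$ and put $R=K^2h$. We always take $R\leq1$ small enough that $B(0,R)\subset\Omega$. For $x\in\Omega\setminus\{0\}$, let
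$$\theta=\min\{1,|x|/(Kh)\},$$
and let $x_{i^*}$ be a sample point nearest to $x/\theta\in\Omega$. Let $b\in\R^m$ minimize $\sum_i|b_i|$ subject to $b_i=0$ for $x_i\notin B(x,R)$ and
\begin{equation}\label{eq:lp}
\sum_ib_i\pi(x_i)=\pi(x)-\theta\pi(x_{i^*})-(1-\theta)\pi(0)
\end{equation}
for all $\pi$. This is a linear program. Ties are broken by the smallest index and the smallest Euclidean norm, so all choices are Borel in $x$. Set $a_i(x)=b_i+\theta\mathbf 1_{i=i^*}$ and $a_i(0)=0$.

\begin{definition}
The learned Koopman operator is
$$\hat Ag(x)=\sum_{i=1}^ma_i(x)g(y_i).$$
Equivalently, $\hat A=SA$ with $S\varphi(x)=\sum_ia_i(x)\varphi(x_i)$.
\end{definition}
This operator is linear and has rank at most $m$. It involves no weight, but we analyze it with the following ones.

\begin{definition}
A function $\varphi$ on $\Omega$ is \emph{regular} if it is Lipschitz, $\varphi(0)=0$, and
$$\omega_\varphi(r):=\sup_{0<\vartheta\leq1,\ 0<|z|\leq r}\frac{|\varphi(\vartheta z)-\vartheta\varphi(z)|}{\vartheta|z|}$$
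tends to $0$ with $r$. A \emph{weight} is a regular function $w$ with $w(x)\geq c_w|x|$ for some $c_w>0$. The space $\mathcal B_w$ consists of the Borel functions with $g(0)=0$ and $\|g\|_w:=\sup_{x\neq0}|g(x)|/w(x)<\infty$.
\end{definition}
Continuously differentiable functions vanishing at $0$ are regular. So are norms of such maps and finite sums of regular functions.

\begin{lemma}\label{lem:weights}
For $K$ large enough, depending only on $n,s,c_\Omega$, the program is feasible and the following hold on $\Omega$.

(a) $a_i(x)=0$ if $|x_i-x|>R$, and $\sum_i|a_i(x)|\leq\theta(1+C/K^2)\leq2$.

(b) If $\varphi(0)=0$, then
$$|S\varphi(x)-\varphi(x)|\leq3\inf_\pi\sup_{\Omega\cap B(x,R)}|\varphi-\pi|.$$

(c) If $\varphi$ is regular, both $S\varphi(x)$ and $\sum_i|a_i(x)|\varphi(x_i)$ are within $\epsilon_\varphi|x|$ of $\varphi(x)$, where $\epsilon_\varphi=\omega_\varphi(R)+C\operatorname{Lip}(\varphi)/K$.
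\end{lemma}
\begin{proof}
Let $x\neq0$, $B=B(x,R)$, and $\|\pi\|_\circ=\sum_{l=0}^2R^l\sup_B|D^l\pi|$. Take a ball of radius $c_\Omega R$ in $\Omega\cap B$, and let $B'$ be the concentric ball of half that radius. For large $K$, each point of $B'$ is within $h$ of a sample point in $B$. By scaling and the equivalence of norms on polynomials,
$$\|\pi\|_\circ\leq C\sup_{B'}|\pi|\leq C\max_{x_i\in B}|\pi(x_i)|+CK^{-2}\|\pi\|_\circ.$$
For large $K$ the last term is absorbed on the left.

The right side of \eqref{eq:lp} is the sum of $\theta[\pi(x/\theta)-\pi(x_{i^*})]$ and $\pi(x)-\theta\pi(x/\theta)-(1-\theta)\pi(0)$. In absolute value, the first is at most $\theta(h/R)\|\pi\|_\circ$. The second vanishes if $\theta=1$. Otherwise it is a linear interpolation error on a segment of length $Kh$ in $B$, and is at most $\theta(Kh/R)^2\|\pi\|_\circ$. The sum is thus at most $C\theta K^{-2}\max_{x_i\in B}|\pi(x_i)|$. By the Hahn--Banach theorem, \eqref{eq:lp} has a solution supported in $B$ with $\sum_i|b_i|\leq C\theta/K^2$. Since $|x_{i^*}-x|\leq(K+1)h\leq R$, this proves (a).

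For (b), put $\varphi'=\varphi-\pi$. By \eqref{eq:lp}, $S\varphi(x)-\varphi(x)=S\varphi'(x)+(1-\theta)\varphi'(0)-\varphi'(x)$, and $0\in B$ whenever $\theta<1$.

For (c), the inequality $\theta h\leq|x|/K$ gives
$$\sum_i|b_i||x_i|\leq C\theta K^{-2}(|x|+K^2h)\leq C|x|/K.$$
Both sums in (c) are therefore within $C\operatorname{Lip}(\varphi)|x|/K$ of $\theta\varphi(x_{i^*})$, and hence of $\theta\varphi(x/\theta)$. The latter is within $\omega_\varphi(R)|x|$ of $\varphi(x)$.
\end{proof}

\subsection{Contraction and Stability Certificates}
\begin{theorem}\label{th:contract}
Let all limits be taken as $K\to\infty$ and $R\to0$.

(i) For every weight with $w\circ f\leq\alpha w$, the operator norm on $\mathcal B_w$ satisfies
$$\|\hat A\|_w\leq\alpha(1+\epsilon_w/c_w)\to\alpha.$$
If $\alpha<1$, then $\hat v\to v$ uniformly on $\Omega$.

(ii) Suppose that $f\in\mathcal C^1(\R^n)$, that $Df(0)$ has spectral radius $\lambda<1$, and that all orbits in $\Omega$ tend to $0$. Then such a weight exists for each $\alpha\in(\lambda,1)$, and
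$$\sup_{x\neq0}|\hat v(x)-v(x)|/|x|^2\to0.$$
If $q$ is definite, then eventually $q\leq\hat v\leq Cq$ and $\hat v\circ f-\hat v\leq-q/2$ on all of $\Omega$.
\end{theorem}
\begin{proof}
We have $|\hat Ag(x)|\leq\alpha\|g\|_w\sum_i|a_i(x)|w(x_i)$, so Lemma \ref{lem:weights}(c) gives the norm bound. If $\alpha<\bar\alpha<1$, the terms of \eqref{eq:squares} are eventually dominated by $C\bar\alpha^{2t}\|g_\nu\|_\cH^2|x|^2$. Moreover,
\begin{equation}\label{eq:telescope}
\hat A^tg-A^tg=\sum_{i=0}^{t-1}\hat A^i(S-I)(g\circ f^{t-i}).
\end{equation}
For fixed $t$ and $g\in\cH$, this tends to zero uniformly, by Lemma \ref{lem:weights}(a),(b) with constant $\pi$. Dominated convergence proves (i).

For (ii), take $\alpha'\in(\lambda,\alpha)$. Near $0$, the map $f$ contracts a suitable norm by $\alpha'$, and by compactness all orbits reach this neighborhood in bounded time. Thus $|f^t(x)|\leq C(\alpha')^t|x|$, and $|f^T(x)|\leq\alpha^T|x|$ for some $T\geq1$. The usual converse Lyapunov function $w=\sum_{t=0}^{T-1}\alpha^{-t}|f^t|$ is a weight with $w\circ f\leq\alpha w$. Each $g\circ f^t$ is regular, so \eqref{eq:telescope} now tends to zero in $\mathcal B_w$ by Lemma \ref{lem:weights}(c). Divide \eqref{eq:squares} by $|x|^2$ and use dominated convergence again. The last claim follows from $v\circ f-v=-q$, $|f(x)|\leq C|x|$ and $v(x)\leq C|x|^2$.
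\end{proof}

The computation is finite-dimensional. Let $W=[a_j(y_i)]_{ij}$ and $Y=[\sum_\nu g_\nu(y_i)g_\nu(y_j)]_{ij}$. Each nonzero eigenvalue of $W$ is an eigenvalue of $\hat A$ on $\mathcal B_w$. Once $\|\hat A\|_w<1$, we therefore have
$$\hat v(x)=q(x)+a(x)^\top\Pi a(x),\qquad W\Pi W^\top-\Pi=-Y.$$

\section{\textsc{Optimal Estimation of Lyapunov and Zubov Functions}}
We measure the worst-case error near an arbitrary reference system $f_0$, which our estimator does not know.
\begin{assumption}\label{as:smooth}
The map $f_0\in\cH^s$ satisfies Assumption \ref{as:domain}, and $\det Df_0\neq0$ on $\Omega$. The eigenvalues of $F=Df_0(0)$, with multiplicity, have moduli $e^{-\chi_i}$, where $0<\chi_1\leq\dots\leq\chi_n$.
\end{assumption}
This assumption stands for the rest of the paper. Nonsingularity is automatic for sampled flows. For a fixed, sufficiently small $\varrho>0$, let
\begin{align*}
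\cF=\{f:\ &\|f-f_0\|_{\cH^s}\leq\varrho,\ f(\Omega)\subset\Omega,\\
&f(0)=0,\ Df(0)=F\}.
\end{align*}
For $1\leq p\leq\infty$, put $\bar p=\max\{p,2\}$ and
\begin{equation}\label{eq:kappa}
\begin{aligned}
\Phi_p(y)&=\chi_1y+\frac1{\bar p}\sum_{i=1}^n\max\{1-\chi_iy,0\},\\
\kappa_p&=s-\frac n2+\min_{y\geq0}\Phi_p(y).
\end{aligned}
\end{equation}
Then $\kappa_\infty=s-n/2$ and $\kappa_p\leq s$. For $p\leq2$ and $n\geq2$, the convex function $\Phi_p$ has nonpositive slope to the left of $1/\chi_2$ and positive slope to its right. Evaluating there gives the exponent in \eqref{eq:headline}. For $p\leq2$ and $n=1$, we get $\kappa_p=s$.

By Fact \ref{fact}, there are a norm $|\cdot|_*$, a number $\alpha\in(0,1)$, and a closed $|\cdot|_*$-ball $U$ about $0$ such that $2U\subset\Omega$ and $\|Df\|_*\leq\alpha$ on $2U$ for all $f\in\cF$. They can be chosen independently of $\varrho\leq1$. Fix $L\geq2e^{\chi_1}$ such that every $f\in\cF$ is $(L-1)$-Lipschitz on $\R^n$ in both norms and
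\begin{equation}\label{eq:volume}
\vol(\Omega\cap f^{-1}(E))\leq L\vol E
\end{equation}
for all Borel sets $E$. This is possible for small $\varrho$. Indeed, $Df$ is then uniformly invertible on $\Omega$ and equicontinuous, so $\Omega$ has a fixed finite cover by balls on which each $f$ is injective with Jacobian determinant bounded away from zero. Finally, let
$$\tau(x)=\inf\{t:f^t(x)\in U\},\quad\Omega_j=\{x\in\Omega:\tau(x)\leq j\}.$$
Constants below are uniform over $f\in\cF$. They may depend on a tolerance $\eps$, but $U$ and $L$ do not.

\subsection{Concentration of Orbits}
For $0<r<1$, define $N_t(r)=\prod_{i=1}^n\max\{1,e^{-\chi_it}/r\}$, so that
\begin{equation}\label{eq:identity}
e^{-\chi_1t}N_t(r)^{-1/\bar p}=r^{\Phi_p(t/\log(1/r))}.
\end{equation}
The next lemma says that orbits at time $t$ occupy about $N_t(r)$ balls of radius $r$, and that no ball receives much more than its share.

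\begin{lemma}\label{lem:geometry}
Let $\eps>0$ and $f\in\cF$.

(a) For all $j,t\geq0$, $z\in\R^n$ and $0<r<1$,
$$\vol\{x\in\Omega_j:|f^t(x)-z|\leq r\}\leq CL^je^{\eps t}/N_t(r).$$

(b) There is a compact $V\subset U$ of positive volume such that, for all $t$ and $r$, the set $f^t(V)$ is covered by $Ce^{\eps t}N_t(r)$ balls of radius $r$, and $|f^t|\geq ce^{-(\chi_1+\eps)t}$ on $V$.
\end{lemma}
\begin{proof}
Split $\R^n=E_1\oplus\dots\oplus E_d$ into the spectral subspaces of $F$ for the distinct moduli $\mu_1>\dots>\mu_d$. Choose $\eta>0$ so that the intervals $[\mu_l-2\eta,\mu_l+2\eta]$ are disjoint, lie below $1$, and lie in $(\mu_le^{-\eps/n},\mu_le^{\eps/n})$. Rescaling a real Jordan basis gives a norm on $E_l$ in which $F$ multiplies lengths by factors in $[\mu_l-\eta,\mu_l+\eta]$. Let $w$ be the maximum of these component norms. Let $U'\subset U$ be a closed $w$-ball about $0$ on which every $f-F$ is $\eta$-Lipschitz for $w$. Then $w\circ f\leq(\mu_1+2\eta)w$ on $U'$, so $U'$ is invariant.

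Fix $l$ and $x,x'\in U'$. Let $\xi_t$ and $\xi_t'$ be the $w$-norms of the parts of $f^t(x)-f^t(x')$ in $\bigoplus_{i\leq l}E_i$ and $\bigoplus_{i>l}E_i$. Then
\begin{align*}
\xi_{t+1}&\geq(\mu_l-\eta)\xi_t-\eta\max\{\xi_t,\xi_t'\},\\
\xi_{t+1}'&\leq(\mu_{l+1}+\eta)\xi_t'+\eta\max\{\xi_t,\xi_t'\}.
\end{align*}
So $\xi_t\geq\xi_t'$ persists forward in time, and $\xi_t<\xi_t'$ persists backward. Consequently,
\begin{gather}
\xi_0\geq\xi_0'\ \Longrightarrow\ \xi_t\geq(\mu_l-2\eta)^t\xi_0,\label{eq:slow}\\
\xi_t'\leq\max\{\xi_t,(\mu_{l+1}+2\eta)^t\xi_0'\}.\label{eq:fast}
\end{gather}
Here \eqref{eq:slow} also holds for $l=d$, and \eqref{eq:fast} for $l=0$.

(a) Let $X=\{x\in U':|f^t(x)-z|\leq r\}$. If two points of $X$ have the same components in $E_{l+1},\dots,E_d$, then by \eqref{eq:slow} their components in $E_l$ differ by at most $C\min\{1,r(\mu_l-2\eta)^{-t}\}$. Apply Fubini's theorem successively to the projections of $X$ onto $\bigoplus_{i\geq l}E_i$. This gives $\vol X\leq Ce^{\eps t}/N_t(r)$.

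There is a constant $T'$ with $f^T(\Omega_j)\subset U'$ for $T=j+T'$. If $t\geq T$, use the preceding bound at time $t-T$, apply \eqref{eq:volume} $T$ times, and note that $N_{t-T}\geq N_t$. If $t<T$, then \eqref{eq:volume} gives the bound $CL^tr^n$, which suffices because $N_t(r)\leq r^{-n}$.

(b) Partition each $E_l$ into cubes of side $r$. Once the cubes containing the first $l$ components of a point of $f^t(U')$ are prescribed, \eqref{eq:fast} confines the next component to a set of diameter $C\max\{r,(\mu_{l+1}+2\eta)^t\}$. Multiplying the numbers of choices gives the covering bound for $f^t(U')$. Let $V$ consist of the points of $U'$ whose $E_1$ component has the largest norm, this norm being at least half the radius of $U'$. Then \eqref{eq:slow} with $l=1$ and $x'=0$ gives the last claim.
\end{proof}

\subsection{Prediction Error over Long Horizons}
Let $J=\lfloor\log(1/R)/(2\log L)\rfloor$, so that $L^JR\leq\sqrt R$. The Sobolev norms of $g\circ f^t$ can grow exponentially even for stable $f$. We therefore estimate the error locally along each orbit and integrate afterwards.

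\begin{lemma}\label{lem:prediction}
Let $0<\eps<\chi_1$, and let $K$ be sufficiently large and $R$ sufficiently small. For $f\in\cF$, $\|g\|_\cH\leq1$, $0\leq j\leq J$, $t\geq0$ and $2\leq p\leq\infty$,
\begin{equation}\label{eq:decay}
|\hat A^tg|+|A^tg|\leq CL^je^{-(\chi_1-\eps)t}\quad\text{on }\Omega_j,
\end{equation}
\begin{multline}\label{eq:prediction}
\|\hat A^tg-A^tg\|_{\cL^p(\Omega_j)}\\
\leq CL^{(2s+n+1)j}e^{3\eps t}R^{s-n/2}N_t(R)^{-1/p}.
\end{multline}
\end{lemma}
\begin{proof}
\emph{Step 1: pseudo-orbits.} Fix $x\in\Omega_j$. Call $(z_u)$ a pseudo-orbit if $|z_0-x|\leq R$ and $|z_{u+1}-f(z_u)|\leq LR$. The distance $d_u=|z_u-f^u(x)|_*$ always satisfies $d_{u+1}\leq Ld_u+CR$. It satisfies $d_{u+1}\leq\alpha d_u+CR$ when $u\geq j$ and $z_u\in2U$. Since $L^jR\leq\sqrt R$ is small, induction gives a constant $C_1\geq1$ such that
$$z_u\in B_u:=B(f^u(x),r),\qquad r=C_1L^jR<1/2,$$
with $B_u\subset2U$ for $u\geq j$.

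By Lemma \ref{lem:weights}(a), $\hat A^i\varphi(x)$ is a linear combination of values $\varphi(z_i)$ whose coefficients have absolute sum at most $(1+C/K^2)^i\leq2^i$. Each such $z_i\in\Omega$ ends a pseudo-orbit with $z_0=x$ and jumps of size at most $(L-1)R$.

\emph{Step 2: decay.} Take $w$ and $U'$ from the proof of Lemma \ref{lem:geometry}. If $z\in\frac12U'$ and $a_i(z)\neq0$, then $x_i\in U'$ and $y_i\in\frac12U'$ for small $R$. For large $K$, Lemma \ref{lem:weights}(c) gives
\begin{align*}
\sum_i|a_i(z)|w(y_i)&\leq(\mu_1+2\eta)(1+C/K)w(z)\\
&\leq e^{-(\chi_1-\eps)}w(z).
\end{align*}
As $|g|\leq Cw$, we get $|\hat A^tg|\leq Ce^{-(\chi_1-\eps)t}$ on $\frac12U'$. Since $|z_{u+1}|_*\leq\alpha|z_u|_*+CR$ for $u\geq j$, every pseudo-orbit lies in $\frac12U'$ at time $j+T''$, for a constant $T''$. The steps before that time cost a factor of at most $(2e^{\chi_1})^{j+T''}\leq CL^j$. The same reasoning applies to $A$, which proves \eqref{eq:decay}.

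\emph{Step 3: smoothing.} Let $t\geq1$ and define
\begin{align*}
G&=\sum_{l=2}^s\big(|D^lf|+|D^lg|\big)^{(s-1)/(l-1)},\\
\gamma(z)&=\|G\|_{\cL^2(B(z,2r))},\\
\Gamma&=R^{-n/2}\max_{0\leq u\leq t}\gamma(f^u(x)).
\end{align*}
Fact \ref{fact} gives $\|G\|_{\cL^2(\R^n)}\leq C$. Fix a smooth $\psi$ supported in $B(0,1)$, with integral one and vanishing moments of orders $1,\dots,s-1$. Let $\tilde f,\tilde g$ be the convolutions of $f,g$ with $R^{-n}\psi(\cdot/R)$. On $B_0\cup\dots\cup B_t$,
\begin{equation}\label{eq:smooth}
\begin{aligned}
|f-\tilde f|+|g-\tilde g|&\leq CR^s\Gamma,\\
|D^l\tilde f|+|D^l\tilde g|&\leq C\Gamma^{(l-1)/(s-1)},\quad1\leq l\leq s.
\end{aligned}
\end{equation}
The first line follows from Fact \ref{fact}, because the convolution reproduces every $\pi$. The second follows from boundedness of $Df,Dg$ for $l=1$, and from Jensen's inequality on a ball of radius $R$ for $l\geq2$.

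Fact \ref{fact} also gives $\sup|f-\tilde f|=o(R)$ and $\sup|Df-D\tilde f|=o(1)$. So for small $R$, both $\|Df\|_*$ and $\|D\tilde f\|_*$ are at most $L$ everywhere and at most $1$ on $B_u$ for $u\geq j$. Any product of these bounds over consecutive balls is at most $L^j$.

\emph{Step 4: local approximation of the iterates.} Fix $i<t$, an endpoint $z_i$ from Step 1, and $z\in B(z_i,R)$. Replacing $z_i$ by $z$ and continuing with either $f$ or $\tilde f$ gives a pseudo-orbit. Thus $f^u(z)$ and $\tilde f^u(z)$ lie in the convex set $B_{i+u}$. Summing the one-step differences in \eqref{eq:smooth} yields
\begin{equation}\label{eq:compare}
|g(f^{t-i}(z))-\tilde g(\tilde f^{t-i}(z))|\leq CtL^jR^s\Gamma.
\end{equation}
We claim that, for $u\leq t-i$ and $1\leq l\leq s$,
$$|D^l\tilde f^u(z)|\leq C(tL^j)^{2l-1}\Gamma^{(l-1)/(s-1)}.$$
For $l=1$ this is the product bound. For $l\geq2$, the chain rule writes $D^l\tilde f^{u+1}$ as $D\tilde f(\tilde f^u)D^l\tilde f^u$ plus a bounded number of terms
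$$D^d\tilde f(\tilde f^u)[D^{l_1}\tilde f^u,\dots,D^{l_d}\tilde f^u],$$
where $d\geq2$ and the positive integers $l_1,\dots,l_d$ sum to $l$. By induction on $l$, each such term is at most $C(tL^j)^{2l-2}\Gamma^{(l-1)/(s-1)}$, because $(d-1)+(l_1-1)+\dots+(l_d-1)=l-1$. Solving the linear recursion in $u$, which starts from zero, costs a factor $CtL^j$. This proves the claim.

One more use of the chain rule gives $|D^s(\tilde g\circ\tilde f^{t-i})|\leq C(tL^j)^{2s-1}\Gamma$ on $B(z_i,R)$. By Taylor's theorem and \eqref{eq:compare}, $g\circ f^{t-i}$ is within $C(tL^j)^{2s-1}R^s\Gamma$ of some $\pi$ on this ball. Lemma \ref{lem:weights}(b) and \eqref{eq:telescope} now give
\begin{equation}\label{eq:pointwise}
|\hat A^tg(x)-A^tg(x)|\leq C(1+C/K^2)^t(tL^j)^{2s}R^s\Gamma.
\end{equation}

\emph{Step 5: integration.} We have $\gamma\leq C$. For $2\leq p<\infty$ and $u\leq t$, Fubini's theorem and Lemma \ref{lem:geometry}(a) give
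\begin{align*}
&\int_{\Omega_j}\gamma(f^u(x))^p\,dx\\
&\quad\leq C\int G(z)^2\vol\{x\in\Omega_j:|f^u(x)-z|\leq2r\}\,dz\\
&\quad\leq CL^{(n+1)j}e^{\eps t}/N_t(R),
\end{align*}
where we used $N_u(2r)\geq(R/2r)^nN_t(R)$. Bound the maximum in $\Gamma$ by a sum of $t+1$ terms. For large $K$, we have $(1+C/K^2)^t(t+1)^{2s+1}\leq Ce^{2\eps t}$, so \eqref{eq:pointwise} implies \eqref{eq:prediction}. For $p=\infty$, use $\gamma\leq C$ directly.
\end{proof}

\subsection{Matching Bounds for the Lyapunov Function}
\begin{theorem}\label{th:upper}
Suppose that all orbits of $f_0$ in $\Omega$ tend to $0$. For $1\leq p\leq\infty$ and $\eps>0$, there are $K_0,R_0,C$ such that, whenever $K\geq K_0$ and $R\leq R_0$, all $f\in\cF$ and $g\in\cH$ satisfy
\begin{gather}
\|\hat v-v\|_{\cL^p(\Omega)}\leq CR^{\kappa_p-\eps},\label{eq:upper}\\
\sup_{t\geq0}\sup_\Omega|\hat A^tg-A^tg|\leq CR^{s-n/2-\eps}\|g\|_\cH.\label{eq:horizon}
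\end{gather}
In particular, with $K=\log m$ and $m$ large, with probability at least $1-1/m$,
$$\sup_{f\in\cF}\|\hat v-v\|_{\cL^p(\mathcal P)}\leq m^{-\kappa_p/n+\eps}.$$
\end{theorem}
\begin{proof}
Since $\kappa_p=\kappa_2$ for $p\leq2$, we may take $p\geq2$, and also $\eps<\chi_1/5$. By \eqref{eq:squares} and Lemma \ref{lem:prediction}, $\|\hat v-v\|_{\cL^p(\Omega_j)}$ is at most
$$CL^{(2s+n+2)j}R^{s-n/2}\sum_{t\geq0}e^{-(\chi_1-4\eps)t}N_t(R)^{-1/p}.$$
As $N_t\geq1$, identity \eqref{eq:identity} bounds the summand by
$$e^{-\eps t}\big(e^{-\chi_1t}N_t(R)^{-1/p}\big)^{\vartheta}\leq e^{-\eps t}R^{\vartheta\min\Phi_p},$$
with $\vartheta=1-5\eps/\chi_1$. Summing and renaming $\eps$, we obtain
\begin{equation}\label{eq:layers}
\|\hat v-v\|_{\cL^p(\Omega_j)}\leq CL^{(2s+n+2)j}R^{\kappa_p-\eps},\quad j\leq J.
\end{equation}
Global attraction has not been used so far. It implies, by compactness, that $f_0^T(\Omega)\subset\frac12U$ for some $T$. For small $\varrho$, we then have $\Omega_T=\Omega$ for all $f\in\cF$, and \eqref{eq:upper} follows.

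For $\|g\|_\cH\leq1$, Lemma \ref{lem:prediction} bounds the uniform error at time $t$ by $C\min\{R^{s-n/2}e^{3\eps t},e^{-(\chi_1-\eps)t}\}$. This is at most $CR^{(s-n/2)(\chi_1-\eps)/(\chi_1+2\eps)}$, which gives \eqref{eq:horizon} after renaming $\eps$. The last assertion follows from \eqref{eq:fill} with $\delta=1/m$.
\end{proof}

The choice $K=\log m$ does not depend on $p$ or on the eigenvalues. By duality, \eqref{eq:horizon} bounds the RKHS distance between the predicted feature and $k(f^t(x),\cdot)$. Hence the risk for the kernel $k$ is at most $m^{-(2s-n)/n+o(1)}$, simultaneously at every horizon.

We next show that $\kappa_p$ cannot be improved. Write $v_f$ for the Lyapunov function of $f$, which is finite on $U$.

\begin{theorem}\label{th:lower}
Let $q$ be definite, $1\leq p\leq\infty$ and $\eps>0$. However small the fixed radius $\varrho$ is, for all large $m$, every measurable estimator $\check v$ based on the snapshots satisfies
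$$\sup_{f\in\cF}\mathbb P\Big[\|\check v-v_f\|_{\cL^p(U)}\geq m^{-\kappa_p/n-\eps}\Big]\geq\frac25.$$
The estimator may depend on $f_0$ and $\varrho$.
\end{theorem}
\begin{proof}
\emph{Step 1: a crowded shell.} Since $\Phi_p$ is continuous and increases beyond $1/\chi_1$, there is $y\in(0,1/\chi_1)$ with $\Phi_p(y)\leq\min\Phi_p+\eps$. Choose $\eps'>0$ with $(\chi_1+\eps')y<1$ and $\eps'y\leq\eps$. Put $r=c_0m^{-1/n}$ and $t=\lfloor y\log(1/r)\rfloor$. Here $c_0$ is so small that any given cube of side $2r$ contains a sample point with probability at most $1/20$.

Take $V$ from Lemma \ref{lem:geometry}(b) for $f_0$ and $\eps'$. On $V$ we have $ce^{-(\chi_1+\eps')t}\leq|f_0^t|_*\leq C\alpha^t$. By the pigeonhole principle, some $V'\subset V$ with $\vol V'\geq c/t$ is mapped by $f_0^t$ into a single shell
$$\{\ell\leq|z|_*<\alpha^{-1/2}\ell\},\qquad\ell\geq ce^{-(\chi_1+\eps')t}.$$
As $m\to\infty$, both $\ell$ and $r/\ell$ tend to zero.

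Partition $\R^n$ into grid cubes of side $r$. Give each cube a mass equal to the volume of its preimage in $V'$ under $f_0^t$. At most $N=Ce^{\eps't}N_t(r)$ cubes have positive mass. If $p\leq2$, retain those in the heaviest residue class of grid indices modulo $3$. Their total mass is at least $c/t$, and their concentric doubles are disjoint. If $p>2$, retain only the heaviest cube, whose mass is at least $c/(tN)$. Let $z_1,\dots,z_M$ be the retained centers.

\emph{Step 2: perturbations.} Let $\phi$ be smooth, equal to $1$ on $[-\frac12,\frac12]^n$, and supported in $(-1,1)^n$. Put $e_i=f_0(z_i)/|f_0(z_i)|$ and $\Delta=c_1M^{-1/2}r^{s-n/2}$. For $\sigma\in\{0,1\}^M$, define
$$f_\sigma=f_0+\Delta\sum_{i=1}^M\sigma_i\,\phi\Big(\frac{\cdot-z_i}{r}\Big)e_i.$$
The supports are disjoint, so $\|f_\sigma-f_0\|_{\cH^s}\leq\varrho$ for small $c_1$. For large $m$ they lie in $\{\alpha^{1/2}\ell<|z|_*<\ell/\alpha\}$, where $|f_\sigma|\leq C\ell$. Hence $f_\sigma\in\cF$. In particular, $f_\sigma$ contracts $|\cdot|_*$ by $\alpha$ on $U$.

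Let $x\in V'$ be such that $z=f_0^t(x)$ lies in the $i$-th retained cube. Its $f_0$-orbit has norm at least $\ell/\alpha$ before time $t$, so it agrees with the $f_\sigma$-orbit up to time $t$. After time $t$, the $f_\sigma$-orbit has norm below $\alpha^{1/2}\ell$ and never meets a bump again. Therefore
$$v_{f_\sigma}(x)=\sum_{u=0}^tq(f_0^u(x))+v_{f_0}\big(f_0(z)+\sigma_i\Delta e_i\big).$$

On $U$, the gradient of $(g_\nu\circ f_0^u)^2$ at $z'$ is at most $C\|g_\nu\|_\cH^2\alpha^{2u}|z'|$. Dominated convergence gives $\nabla v_{f_0}(z')=2P_0z'+o(|z'|)$, where
$$P_0=\sum_{u\geq0}(F^u)^\top Q_0F^u,\quad Q_0=\sum_\nu\nabla g_\nu(0)\nabla g_\nu(0)^\top.$$
Both matrices are positive definite because $q$ is definite. Since $F$ is invertible, $c\ell\leq|f_0(z_i)|\leq C\ell$. The points between $f_0(z)$ and $f_0(z)+\Delta e_i$ have the form $|f_0(z_i)|e_i+O(r)$, so $e_i^\top\nabla v_{f_0}\geq c\ell$ there. Thus
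\begin{equation}\label{eq:separation}
|v_{f_\sigma}(x)-v_{f_{\sigma'}}(x)|\geq c\ell\Delta\quad\text{if }\sigma_i\neq\sigma_i'.
\end{equation}

\emph{Step 3: indistinguishable systems.} Call a retained cube empty if its double contains no sample point. By Markov's inequality, with probability at least $9/10$ the empty cubes carry at least half of the retained mass. Fix such sample points. Pair each $\sigma$ with the vector $\sigma'$ obtained by flipping its entries on all empty cubes. Paired systems produce identical data. By \eqref{eq:separation}, for either choice of cubes in Step 1,
\begin{align*}
\|v_{f_\sigma}-v_{f_{\sigma'}}\|_{\cL^p(U)}&\geq ct^{-1}\ell\,r^{s-n/2}N^{-1/\bar p}\\
&\geq ct^{-1}r^{\kappa_p+3\eps}.
\end{align*}
The second line uses \eqref{eq:identity}, the Lipschitz continuity of $\Phi_p$, and $e^{-\eps't}\geq r^\eps$. Any estimator errs by at least half this distance on one member of each pair. For uniformly random $\sigma$, such an error thus has probability at least $9/20$, and the same holds for some fixed $\sigma$. Since $t=O(\log m)$, renaming $\eps$ completes the proof.
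\end{proof}

\begin{example}
The first test system of \cite{tang24} is
$$\dot x_1=-3x_1+x_2+\tfrac1{2\pi}\sin2\pi x_1,\qquad\dot x_2=x_1-x_2$$
on the disk of radius $2$. Let $f_0$ be its sampled flow, cut off outside the disk. The Jacobian of the vector field at $0$ has eigenvalues $(-3\pm\sqrt5)/2$, so $\chi_1/\chi_2=(7-3\sqrt5)/2$ for every sampling time. On an $\cH^3$ neighborhood of $f_0$, the optimal mean error has exponent $\kappa_1/n\approx1.286$ in $1/m$. The corresponding exponent is $1$ for a bound of order $h^{s-n/2}$, and at most $1/4$ for the guarantee in \cite{tang24}.
\end{example}

\subsection{Matching Bounds for the Zubov Function}
We now drop global attraction. Let $q$ be definite, $q_0=\inf_{\Omega\setminus U}q>0$, and
$$\zeta=e^{-\beta v},\qquad\hat\zeta=e^{-\beta\hat v},$$
with $e^{-\infty}=0$. Then $\zeta$ is the infinite-horizon Zubov function for the cost $\beta q$, and $\{\zeta>0\}$ is the DoA in $\Omega$. As in \cite{tang24, tang26}, the cost must be large enough to offset expansion away from the equilibrium.

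\begin{theorem}\label{th:zubov}
Fix $\beta\geq2(2s+n+3)q_0^{-1}\log L$. For $1\leq p\leq\infty$, $\eps>0$, sufficiently large $K$ and sufficiently small $R$,
$$\sup_{f\in\cF}\|\hat\zeta-\zeta\|_{\cL^p(\Omega)}\leq CR^{\kappa_p-\eps}.$$
Theorem \ref{th:lower} also holds with $\zeta$ in place of $v$. Hence the minimax error is again $m^{-\kappa_p/n+o(1)}$.
\end{theorem}
\begin{proof}
By \eqref{eq:telescope} and Lemma \ref{lem:weights}(a),(b) with constant $\pi$, we have $|\hat A^tg-A^tg|\leq CtL^tR\|g\|_\cH$ on $\Omega$. For $t\leq J$ this is at most $C\sqrt R\log(1/R)\|g\|_\cH$. For small $R$, the triangle inequality in $\ell^2$ then gives $\sum_\nu(\hat A^tg_\nu(x))^2\geq q_0/2$ whenever $t<\min\{\tau(x),J\}$. So both $v$ and $\hat v$ are at least $\frac12q_0\min\{\tau,J\}$, and
$$\max\{\zeta,\hat\zeta\}\leq L^{-(2s+n+3)\min\{\tau,J\}}.$$
On $\{\tau>J\}$, the error is therefore at most $L^{-2sJ}\leq CR^s\leq CR^{\kappa_p}$. On $\{\tau=j\}$ with $j\leq J$, the mean value theorem gives $|\hat\zeta-\zeta|\leq\beta L^{-(2s+n+3)j}|\hat v-v|$. By \eqref{eq:layers}, the $\cL^p$ norm of the error there is at most $CL^{-j}R^{\kappa_p-\eps}$. Summing over $j$ proves the upper bound.

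The functions $v_f$ are uniformly bounded on $U$. Hence \eqref{eq:separation} remains true for $e^{-\beta v_f}$, with a smaller constant, and the rest of the proof of Theorem \ref{th:lower} is unchanged.
\end{proof}

To compute $\hat\zeta$, one may truncate \eqref{eq:vhat} at $t=\lceil\log^2(1/R)\rceil$. By \eqref{eq:decay}, this changes $\hat v$ on $\Omega_J$ by $O(R^s)$, and the lower bound on $\hat v$ uses only $t<J$. So the theorem still applies.

\section{\textsc{Conclusions}}
A nonnegative average with a small polynomial correction gives a linear Koopman estimator that is both contractive and of high order. It needs no prior stability certificate, and with enough data its Lyapunov function decreases along the true dynamics on the whole region. Its Lyapunov and Zubov estimates attain the minimax exponent \eqref{eq:kappa}, which balances the decay of orbits against their concentration.

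The bounds match in the exponent, and subpolynomial factors remain undetermined. The analysis covers exact snapshots and exponentially stable equilibria. Noisy data, and sampling schemes that concentrate where orbits accumulate, are natural next cases.

\end{document}
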